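# Nearest Neighbor Condensation Is Hard Even for Halfplanes

Claude

*Autonomous unpublished manuscript*

## Abstract

NEAREST NEIGHBOR CONDENSATION (NNC) asks for a smallest subset of a labeled training set from which the nearest neighbor rule recovers every label. Chitnis (2022) proved that deciding whether $k$ out of $n$ planar points suffice is W[1]-hard, and that it has no $f(k)\cdot n^{o(\sqrt k)}$ time algorithm under the Exponential Time Hypothesis (ETH). Those instances have $k$ classes laid out in a grid, so one could hope that condensation is easy when the concept being learned is simple. We show that it is not.

- For every rational $p\ge 1$ and for $p=\infty$, both lower bounds and NP-hardness hold in $(\mathbb Z^2,\ell_p)$ with **two classes separated by a straight line**.
- For rational $1<p<\infty$, they hold with polynomially bounded coordinates and relative margin $\Omega(k^{-6})$. For $p\in\{1,\infty\}$ our margin is exponentially small.
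- For $p=2$ and rational points, they hold for every fixed semialgebraic target concept whose two classes have nonempty interior.

Under ETH, the exponent in the Euclidean $n^{O(\sqrt k)}$ time algorithm of Biniaz et al. (2019) therefore cannot be improved for any of these concepts.

**Keywords:** nearest neighbor condensation, linear separability, margin, parameterized complexity

## 1. Introduction

**Motivation and Problem Statement:** A subset $C$ of a labeled set $T$ is *consistent* if every point of $T$ shares the label of its nearest point in $C$. Hart (1968) proposed storing a small consistent subset in place of $T$. Finding a smallest one is NP-hard in the plane (Wilfong, 1991), even with two labels (Khodamoradi et al., 2018).

Learning theory usually escapes such hardness by assuming that the labels come from a simple concept. The most basic assumption is that a line separates the two classes with some margin. The perceptron then learns quickly, and in the Euclidean plane two freely placed prototypes classify everything. We ask whether this assumption also makes condensation easier.

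**Related Work:** In the Euclidean plane, Biniaz et al. (2019) find an optimal subset of size $k$ in $n^{O(\sqrt k)}$ time, using the Voronoi separators of Marx and Pilipczuk (2015). They also solve collinear inputs in linear time. One linearly separable case, with the classes on two parallel lines, they solve in $O(n^4)$ time. Gottlieb et al. (2014) bound the optimum in terms of margin and doubling dimension, and prove hardness of approximation in general metrics. For graph metrics, see Banerjee et al. (2018) and Ganian et al. (2026).

The closest work is that of Chitnis (2022), on the following problem.

> $k$-**NNC**-$(\mathbb Z^d,\ell_p)$
> *Input:* A labeled set $T\subseteq\mathbb Z^d$ of $n$ points.
> *Parameter:* An integer $k$.
> *Question:* Does $T$ have a consistent subset of size at most $k$ under the $\ell_p$ distance?

Chitnis proves W[1]-hardness and, under ETH (Impagliazzo and Paturi, 2001), excludes time $f(k)\cdot n^{o(k^{1-1/d})}$. That reduction gives each of the $k$ selected points its own label. To our knowledge, even NP-hardness was not known for linearly separable planar inputs.

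**Our Results:** Call $T$ *separable* if it has two labels, red and blue, and a line has all red points strictly on one side and all blue points strictly on the other. Its *margin* $\gamma$ is the largest distance from $T$ to such a line, divided by the diameter of $T$. Both are measured in the Euclidean norm.

**Theorem 1** Fix a rational $p$ with $1<p<\infty$. Restrict $k$-NNC-$(\mathbb Z^2,\ell_p)$ to separable inputs with coordinates bounded by $n^{O(1)}$ and margin $\Omega(k^{-6})$. The restricted problem is NP-hard, and W[1]-hard parameterized by $k$. Under ETH it has no $f(k)\cdot n^{o(\sqrt k)}$ time algorithm for any computable $f$.

In particular, the problem is W[1]-hard parameterized by $\lceil 1/\gamma\rceil$, and ETH excludes time $f(\lceil1/\gamma\rceil)\cdot n^{o(\gamma^{-1/12})}$. For $p=2$ a net gives a consistent subset of size $O(\gamma^{-2})$, so the algorithm of Biniaz et al. takes $n^{O(1/\gamma)}$ time. An exponent polynomial in $1/\gamma$ is thus sufficient and, under ETH, necessary. We do not determine the best power.

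The two polygonal norms need a different construction.

**Theorem 2** For $p\in\{1,\infty\}$, the three conclusions of Theorem 1 hold for separable inputs whose coordinates have polynomially many bits.

The margin in Theorem 2 is exponentially small, and we leave open whether it has to be. In the Euclidean plane, the halfplane can be replaced by a disk, a polygon, or any other fixed region of the following kind.

**Theorem 3** Fix a set $\Omega\subseteq\mathbb R^2$ defined by a Boolean combination of polynomial inequalities with rational coefficients. Suppose that $\Omega$ and its complement have nonempty interior. The three conclusions of Theorem 1 hold for inputs in $(\mathbb Q^2,\ell_2)$ that are labeled by membership in $\Omega$.

The difficulty is that a grid of interacting classes cannot be separated by a line. For Theorem 1 we cut the grid into diagonals and shrink each one to a short segment. The segments are placed far apart along the line, on alternating sides. The Voronoi cells of each segment are long parallel strips. We tilt the segments so that the strips of consecutive segments meet end to end, and these contacts recreate the grid.

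Three ingredients are borrowed. Small groups of candidates compared from a distant point appear in Chitnis (2022). Cycles of inequalities that force equality appear in Marx and Sidiropoulos (2014). Gottlieb et al. (2014) use gadgets that become expensive as soon as one of their points is selected.

**Organization of the paper:** Section 2 proves Theorems 1 and 3. Section 3 proves Theorem 2.

**Notation:** We write $[N]=\{1,\dots,N\}$, and $a\pm b$ for a number within $b$ of $a$. Hidden constants may depend on $p$. The treatment of ties does not matter. In the subsets we construct, every nearest point has the correct label. When analyzing an arbitrary consistent subset, we assume only that some nearest point does.

## 2. Lower Bounds for $1<p<\infty$

We reduce from the following problem.

> **GRID-TILING-$\ge$**
> *Input:* Nonempty sets $S[i,j]\subseteq[N]^2$ for $0\le i,j<\kappa$.
> *Question:* Can we pick $(\alpha_{ij},\beta_{ij})\in S[i,j]$ so that $\alpha_{ij}\ge\alpha_{i+1,j}$ and $\beta_{ij}\ge\beta_{i,j+1}$ whenever these are defined?

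**Theorem 4** (Marx and Sidiropoulos, 2014; Cygan et al., 2015, Theorem 14.30) GRID-TILING-$\ge$ is W[1]-hard parameterized by $\kappa$. Under ETH it has no $f(\kappa)\cdot N^{o(\kappa)}$ time algorithm.

The underlying reduction from CLIQUE runs in polynomial time, so the problem is also NP-hard. Fix an instance $\mathcal I$ with $\kappa\ge2$. After replacing values by their ranks, we have $N\le2\sum_{i,j}|S[i,j]|$.

We work with the norm
$$\|(x,y)\|=\left(\frac{|x+y|^p+|x-y|^p}{2}\right)^{1/p}.$$
The map $(x,y)\mapsto(x+y,x-y)$ turns it into a multiple of $\ell_p$. It satisfies
$$\max(|x|,|y|)\le\|(x,y)\|\le|x|+|y|. \tag{1}$$
For $|y|\le|x|/2$ we have
$$\|(x,y)\|=|x|\,F(y/x),\qquad F(t)=1+ct^2+O(t^4),\qquad c=\frac{p-1}{2}>0, \tag{2}$$
where $F$ is even and analytic.

The gradient of the norm at a rightward vector of slope $t$ is $g(t)=(F(t)-tF'(t),\,F'(t))$. Near $0$ its first coordinate is close to $1$, and the ratio of its second coordinate to its first has derivative close to $2c$. Hence, for $t<t'$ near $0$,
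$$\det\big(g(t),g(t')\big)\ge\frac c2\,(t'-t). \tag{3}$$

### 2.1. Construction of the training set $T$

Set
$$m=3\kappa,\qquad L=2m-2,\qquad k=m^2+L+1,$$
$$H=16m,\qquad A=2H(L+4),\qquad B=10A,\qquad \Lambda=3(k+1)B,$$
$$R=K_1\Lambda^3,\qquad W=K_2N^3R^2,\qquad \eta=1/(K_3W^2).$$
Here $K_1,K_2,K_3$ are sufficiently large constants that depend only on $p$ and are chosen in this order. In particular, $20\eta W\le c/R$. We use real coordinates first and round them in Section 2.4.

#### 2.1.1. Cells and arcs

A *cell* is a pair $(a,b)\in\{0,\dots,m-1\}^2$, and its *layer* is $a+b$. There are *arcs* from $(a,b)$ to its east neighbor $(a+1,b)$ and its north neighbor $(a,b+1)$, when these exist.

Divide the cells into $3\times3$ *blocks*, one for each set $S[i,j]$. The eight outer cells of a block form a *ring*, in which *corner* cells and *side* cells alternate.

We select one arc, called a *bridge*, between each pair of adjacent blocks:

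- Between blocks $(i,j)$ and $(i+1,j)$, use their top row if $i+j$ is even, and their bottom row otherwise.
- Between blocks $(i,j)$ and $(i,j+1)$, use their left column if $i+j$ is even, and their right column otherwise.

Each corner meets at most one bridge. Ring arcs and bridges are *active*, and all other arcs are *idle*.

Put $\epsilon_v=-1$ if the cell $v$ has a bridge on its west or north side, and $\epsilon_v=1$ otherwise. The cell $v=(a,b)$ gets the offset
$$s_v=8(a-b)+\epsilon_v.$$
The arc $e$ leaving it eastward gets $\zeta_e=8(a-b)+4$, and the arc leaving it northward gets $\zeta_e=8(a-b)-4$. All offsets are less than $H/2$ in absolute value. For a cell $v$ in either of the two layers that $e$ joins,
$$|\zeta_e-s_v|\le5\ \text{ if $v$ is an end of $e$},\qquad |\zeta_e-s_v|\ge11\ \text{ otherwise}. \tag{4}$$

#### 2.1.2. Stations

For $0\le j\le L$ define
$$Y_j=(-1)^jH,\qquad Z_j=(-1)^{j+1}\,2H(L+2-j),\qquad D_j=Z_j-Y_j.$$
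Then
$$5H\le|D_j|\le A,\qquad\text{and}\qquad Z_{j-1}-Y_j=-D_j\ \text{ for }j\ge1. \tag{5}$$
Layer $j$ is placed on the almost vertical segment
$$P_j(s)=\Big(2jR-\frac{2cD_j\,s}{R},\ \ Y_j+s\Big),\qquad |s|\le2H.$$

A cell $v$ in layer $j$ has the *anchor* $o_v=P_j(s_v)$. Its *candidates*, defined in Section 2.1.4, are points within distance $2\eta W$ of the anchor. The *cap* of layer $j$ is the point $P_j(-2Y_j)$, which lies on the other side of the $x$-axis. *Station $j$* consists of this cap and the candidates of all cells in layer $j$.

The tilt makes a station look the same from the gaps on its two sides, as part (b) of the next lemma shows.

**Lemma 1** Let $z=(x,y)$ with $|y|\le A$, and suppose that $X=x-2jR$ satisfies $|X|\ge R/2$. Let $w$ be within distance $c/(2R)$ of $P_j(s)$.

(a) We have
$$\|z-w\|=|X|+\operatorname{sgn}(X)\frac{2cD_js}{R}+\frac{c\,(y-Y_j-s)^2}{|X|}\pm\frac cR.$$

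(b) Suppose that $j\in\{i,i+1\}$, $|x-(2i+1)R|\le\Lambda$ and $y=Z_i+\zeta$. Then
$$\|z-w\|=b+\frac cR(\zeta-s)^2\pm\frac cR,$$
where $b=|X|+O(\Lambda^2/R)$ depends only on $z$ and $j$.

**Proof** The horizontal distance from $z$ to $P_j(s)$ is the sum of the first two terms in (a). By Eqn. 2, the formula in (a) holds for $w=P_j(s)$ with error $O(\Lambda^4/R^3)$.

In (b), replacing the denominator $|X|$ by $R$ adds an error $O(\Lambda^3/R^2)$. Put $D=\operatorname{sgn}(X)D_j$. By Eqn. 5, we have $y-Y_j=D+\zeta$ for both values of $j$. Moreover,
$$2Ds+(D+\zeta-s)^2=D^2+2D\zeta+(\zeta-s)^2.$$
For large $K_1$ the errors total at most $c/(2R)$. Moving from $P_j(s)$ to $w$ adds at most $c/(2R)$. ■

#### 2.1.3. Checkpoints

For each arc $e=(u,v)$ from layer $j$ to layer $j+1$, add a *test point* $q_e=(x_e,\ Z_j+\zeta_e)$. Choose $x_e$ within $1$ of $(2j+1)R$ so that
$$\|q_e-o_u\|-\|q_e-o_v\|=\begin{cases}\eta/2&\text{if $e$ is active,}\\ 10\eta W&\text{if $e$ is idle.}\end{cases} \tag{6}$$
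This is possible by continuity, since Lemma 1(b) shows that the left side equals $2(x_e-(2j+1)R)+O(\Lambda^2/R)$.

For each $0\le j<L$ we also add the *fence points*
$$\big((2j+1)R+iB,\ \ (-1)^iA\big),\qquad 1\le i\le3(k+1).$$
These fence points and the test points between layers $j$ and $j+1$ form *checkpoint $j$*.

Each station and each checkpoint has diameter at most $2\Lambda$, and any two of them are at least $R/2$ apart. This gives the following fact.

**Observation 1** If a set $C\subseteq T$ meets a station or a checkpoint, then every point of that station or checkpoint has all its nearest points of $C$ there.

#### 2.1.4. Candidates

For an arc $e$ with end $v$, let $\tau_{v,e}$ be the slope of the segment $o_vq_e$, and put $g_{v,e}=g(\tau_{v,e})$.

**Lemma 2** The slopes at any one cell differ pairwise by at least $1/R$. At a corner with a bridge, the slope of the bridge lies between the slopes of the two ring arcs.

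**Proof** Let $v$ be in layer $j$. The segment $o_vq_e$ has horizontal extent $R\pm2$. By Eqn. 5, the quantity $R\tau_{v,e}-D_j$ has the following values, up to an error $O(\Lambda/R)<1/2$.

| Side of $v$ on which $e$ lies | east | west | north | south |
|---|---|---|---|---|
| $\epsilon_v=1$ | $3$ | $5$ | $-5$ | $-3$ |
| $\epsilon_v=-1$ | $5$ | $3$ | $-3$ | $-5$ |

A bridge always has value $3$ or $-3$. One ring arc at its corner is opposite to it, and has the same sign and absolute value $5$. The other is perpendicular to it, and has the other sign. ■

Within a block, list the pairs of its set $S[i,j]$ as $(\alpha(t),\beta(t))$ for $t=1,\dots,|S[i,j]|$. Each ring cell $v$ gets one candidate $o_v-\eta\,d_v(t)$ for each index $t$. Write
$$\varphi_{v,e}(t)=g_{v,e}\cdot d_v(t).$$
At a corner, let $e^+$ be the next ring arc in clockwise order and $e^-$ the previous one. The vectors $d_v(t)$ are chosen as follows.

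- **A corner with a bridge $e$.** Let $h_v$ be $\alpha$, $-\alpha$, $\beta$ or $-\beta$, according as $e$ lies to the east, west, north or south. By Lemma 2 and Eqn. 3, some unit vector $\nu\perp g_{v,e}$ makes both $g_{v,e^+}\cdot\nu$ and $-g_{v,e^-}\cdot\nu$ positive and $\Omega(1/R)$. Put
$$d_v(t)=h_v(t)\,\frac{g_{v,e}}{g_{v,e}\cdot g_{v,e}}+Mt\,\nu,$$
where $M$ is a large constant times $NR$. Then $\varphi_{v,e}=h_v$.
- **A corner without a bridge.** Solve $\varphi_{v,e^+}(t)=t$ and $\varphi_{v,e^-}(t)=-t$ for $d_v(t)$.
- **A side cell.** Each of its two ring arcs $e$ joins it to a corner $u$. Solve the two equations $\varphi_{v,e}(t)=-\varphi_{u,e}(t)$ for $d_v(t)$.

The center cell of a block has its anchor as its only candidate.

At every corner, $\varphi_{v,e^+}$ increases by at least $1$ with each step of $t$, and $\varphi_{v,e^-}$ decreases by at least $1$. All the linear systems have determinant $\Omega(1/R)$ in absolute value. Since $t\le N^2$, each $d_v(t)$ has Euclidean length $O(N^3R^2)$, which is at most $W$.

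Suppose that the ends of an active arc $e=(u,v)$ have indices $t_u$ and $t_v$. The sum $\varphi_{u,e}(t_u)+\varphi_{v,e}(t_v)$ is either nonnegative or at most $-1$. We call $e$ *satisfied* in the first case. Idle arcs are always satisfied.

**Observation 2** A ring arc is satisfied exactly when the index does not increase along it in the clockwise direction. A bridge is satisfied exactly when the pairs indexed at its ends obey the corresponding inequality of $\mathcal I$.

**Lemma 3** Let $e=(u,v)$ be an arc, and let $w_u,w_v$ be candidates of $u$ and $v$.

(a) Both are strictly closer to $q_e$ than every station point that is not a candidate of $u$ or $v$.

(b) The difference $\|q_e-w_u\|-\|q_e-w_v\|$ is at least $\eta/4$ if $e$ is satisfied, and at most $-\eta/4$ otherwise.

**Proof** (a) By Eqn. 6, the distances to $w_u$ and $w_v$ differ by at most $14\eta W\le c/R$. Consider any other cell, or the cap, in the station of $u$. Its offset is at least $11$ away from $\zeta_e$. By Eqn. 4 and Lemma 1(b), its points are farther than $w_u$ by at least $(121-25-2)c/R$. The same holds in the station of $v$. All remaining stations are more than $2R$ away.

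(b) For an idle arc, the difference is at least $10\eta W-4\eta W$. For an active arc, expand the norm at the rightward vectors $q_e-o_u$ and $o_v-q_e$. The difference equals
$$\eta\Big(\tfrac12+\varphi_{u,e}(t_u)+\varphi_{v,e}(t_v)\Big)+O(\eta^2W^2).$$
For large $K_3$ the error is at most $\eta/4$. ■

#### 2.1.5. Labeling the points

Let $T$ be the union of all stations and checkpoints. A point is red if it lies above the $x$-axis and blue if it lies below. Every point has $H/2\le|y|\le A$.

The candidates in layer $j$ lie on the side with sign $(-1)^j$, and the cap lies on the other side. All test points of checkpoint $j$ lie on the side with sign $(-1)^{j+1}$. So the test point of an arc $(u,v)$ has the label of the candidates of $v$, which differs from that of $u$.

### 2.2. $T$ has a consistent subset of size at most $k$ $\Rightarrow$ $\mathcal I$ has a solution

Let $C$ be consistent with $|C|\le k$.

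**Lemma 4** $C$ contains no checkpoint point.

**Proof** Suppose that $C$ meets a checkpoint. Its fence splits into $k+1$ consecutive triples, and one of them avoids $C$. Let $f$ be the middle point of this triple, and let $w\in C$ be a nearest point with the label of $f$. By Observation 1, $w$ lies in the checkpoint, to the left or to the right of the whole triple. Let $f'$ be the end of the triple on the side of $w$. Let $w'\in C$ be a nearest point to $f'$ that has the label of $f'$.

The labels of $w$ and $w'$ differ. All test points in the checkpoint share one label, so $w$ and $w'$ are at least $B-1$ apart horizontally. By Eqn. 1, each distance exceeds the corresponding horizontal distance by at most $2A$.

If $w$ and $w'$ lie on the same side of the triple, then one of them is strictly closer than the other to both $f$ and $f'$. This is a contradiction.

Otherwise the four points appear in the order $w,f',f,w'$. Let $\Delta$ be the horizontal distance from $w$ to $w'$. Then
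$$\|f-w\|+\|f'-w'\|\ \ge\ \Delta+B\ >\ \Delta-B+4A\ \ge\ \|f-w'\|+\|f'-w\|.$$
This again contradicts the choice of $w$ and $w'$. ■

**Lemma 5** $C$ consists of all caps and exactly one candidate of each cell.

**Proof** We first show that $C$ meets station $0$. Suppose that the leftmost station it meets is $j\ge1$. By Lemma 4, each point $z=(x,y)$ of station $0$ then has its nearest points of $C$ in station $j$.

Take a red point $w'$ and a blue point $w$ of station $j$. Their offsets satisfy $s'\ge s+H$. Lemma 1(a) gives
$$\|z-w'\|-\|z-w\|=c\,(s'-s)\left(-\frac{2D_j}{R}+\frac{(Y_j+s)+(Y_j+s')-2y}{|X|}\right)\pm\frac{2c}{R}.$$
Station points lie within $3H/2$ of the axis, and $|X|\ge R$. So the second fraction is at most $6H/R$ in absolute value, while the first is at least $10H/R$. The difference therefore has the sign of $-D_j$, whatever $z$, $w$ and $w'$ are. All points of station $0$ receive the same label from $C$. This is impossible, because that station contains both labels.

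By Observation 1, a station that meets $C$ has chosen points of both labels. So its cap and at least one of its candidates are chosen. In particular, $C$ contains a candidate of the cell $(0,0)$.

Now let $e=(u,v)$ be an arc, and suppose that $C$ contains a candidate of $u$. By Lemmas 3(a) and 4, the nearest points of $C$ to $q_e$ are candidates of $u$ or $v$. Only those of $v$ have the correct label, so one of them is chosen.

Every cell can be reached from $(0,0)$ along arcs. Hence $C$ contains a candidate of each of the $m^2$ cells, and all $L+1$ caps. This uses the whole budget $k$. ■

By Lemmas 3 and 5, consistency at the test points implies that every arc is satisfied. By Observation 2, the indices around a ring never increase, so they are all equal. This common index selects one pair from each set $S[i,j]$. The bridges show that these pairs solve $\mathcal I$.

### 2.3. $\mathcal I$ has a solution $\Rightarrow$ $T$ has a consistent subset of size $k$

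Choose all caps and the candidates of all center cells. In each ring cell, choose the candidate indexed by the solution pair of its block. This set has size $k$ and satisfies every arc. We check the three kinds of unchosen points.

- An unchosen candidate is within $4\eta W$ of the chosen candidate of its cell. Every point with the other label is at least $H$ away.
- Test points are labeled correctly by Lemma 3.
- A red fence point of checkpoint $j$ has its nearest chosen point in station $j$ or $j+1$. In Lemma 1(b) it has $\zeta=A-Z_j\ge4H$, which exceeds every offset. In both stations, the red offsets exceed the blue offsets by at least $H$, so the red points are strictly closer. Both stations contain a chosen red point. Blue fence points are symmetric.

### 2.4. Proofs of Theorem 1 and Theorem 3

**Proof of Theorem 1** Every strict comparison of distances used above holds with a gap of at least $\eta/4$. Both directions therefore survive moving each point by at most $\eta/50$.

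We can compute such an approximation in polynomial time, with all coordinates multiples of $1/Q$ for $Q=\lceil200/\eta\rceil$. Indeed, the norm and its gradient can be evaluated to inverse polynomial accuracy. Eqn. 6 can be solved by bisection, since its left side has derivative at least $1$ in $x_e$. The linear systems have determinant $\Omega(1/R)$.

Multiply by $Q$ and apply $(x,y)\mapsto(x+y,x-y)$. This gives an equivalent separable instance in $(\mathbb Z^2,\ell_p)$, with $k=\Theta(\kappa^2)$ and $n=O(\kappa^2N^2+\kappa^3)$. Its coordinates are polynomial in $\kappa$ and $N$, and hence in $n$. Its margin is
$$\Omega\Big(\frac{H}{LR}\Big)=\Omega(m^{-12})=\Omega(k^{-6}).$$
The conclusions follow from Theorem 4 and the NP-hardness of GRID-TILING-$\ge$. ■

**Remark 1** Increasing $R$ changes neither $n$ nor the proof of correctness. So for any constant $a$, the same hardness holds for points in a strip whose width is $n^{-a}$ times their diameter, now with margin $n^{-O(1)}$. Exactly collinear inputs, in contrast, are easy (Biniaz et al., 2019).

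**Proof of Theorem 3** The plane can be partitioned into finitely many points, smooth algebraic arcs and open regions, each lying inside or outside $\Omega$ (Bochnak et al., 1998). Regions of both kinds exist, and removing finitely many points leaves the plane connected. So some arc has $\Omega$ on one side and its complement on the other.

Fix a point $o$ on this arc with algebraic coordinates. There is a constant $K$ such that, for all small $r$, the set $\Omega$ agrees within distance $r$ of $o$ with a halfplane bounded by the tangent at $o$, except within $Kr^2$ of that tangent.

Take an instance from Theorem 1 with $p=2$ and margin $\gamma$. Let $r$ be a sufficiently small constant times $\gamma$. Scale the instance to diameter about $r/2$ and place it near $o$, with its separating line on the tangent and its red side toward $\Omega$. Every point is then at distance $\Omega(\gamma r)>2Kr^2$ from the tangent, so its label agrees with $\Omega$.

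This remains true if the map is replaced by a rational similarity that approximates it to inverse polynomial accuracy. Such a similarity can be computed in polynomial time, and it preserves Euclidean nearest neighbors exactly. ■

## 3. Lower Bounds for $p\in\{1,\infty\}$

Section 2 relied on the curvature $c>0$. We now use exponentially growing scales instead. The map $(x,y)\mapsto(x+y,x-y)$ carries $\ell_1$ to $\ell_\infty$, so it suffices to treat $\ell_1$. As before, points above the $x$-axis are red and points below it are blue.

The *height* of $(x,y)$ is $|y|$, and its *shadow* is the interval $[x-|y|,\,x+|y|]$. The next fact follows from the triangle inequality.

**Observation 3** Let $q$ have abscissa $\xi$ and height $h$. A point on the other side of the axis is at distance $h+d$ from $q$, where $d$ is its distance from $(\xi,0)$. A point on the same side within distance $h+d$ of $q$ has height at most $2h+d$, and its shadow comes within $d$ of $\xi$.

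### 3.1. Construction of the training set

#### 3.1.1. Cutting the grid along a curve

Let $\Gamma$ be the plane cubic multigraph whose nodes are the corners with a bridge. Its edges are the bridges and the ring paths between consecutive nodes. We use a standard two-page drawing of $\Gamma$.

Draw a simple curve from infinity to infinity that winds through the grid row by row, visits every node, and crosses edges $O(m^2)$ times. Near each node, reroute it around an almost complete small circle that crosses the three edges consecutively, starting with the bridge. Joining the ends of this circle to the old curve adds $O(1)$ crossings.

Straighten the curve into the $x$-axis by a homeomorphism, with crossing number $i$ at $x_i=1000^i$. The crossings cut $\Gamma$ into *pieces*, with the following properties.

- Each crossing is an end of one upper piece and one lower piece.
- A piece containing a node has three consecutive ends, the first on its bridge. Every other piece has two ends.
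- The ends of two pieces on the same side do not interleave.

Let $k$ be five times the number of crossings plus the number of pieces. Then $k=O(\kappa^2)$. In this section, put $\eta=1/(100N^2)$ and $J=\{-N^2,\dots,N^2\}$.

#### 3.1.2. Crossings

Relative to $(x_i,0)$, define
$$a_1=(-18,2),\quad a_2=(-12,-1),\quad a_3=(-6,-2),\quad a_4=(1-\eta/4,\,-1),\quad a_5=(6,2).$$
Add the points $a_1$, $a_2$ and $a_4$. Add also the two *groups* $\{a_3+(\eta t,0):t\in J\}$ and $\{a_5+(\eta t,0):t\in J\}$. We call all of these the *local points* of the crossing. The point $a_4$ is a *test*. It is closer to $a_3$ than to $a_5$ by $\eta/2$.

#### 3.1.3. Pieces

Consider a piece with first end $i$ and last end $j$. All its points will lie on its own side of the axis.

For each end $l$, put $\xi_l=x_l-5$ if the piece is upper and $\xi_l=x_l+7$ if it is lower. The *rival* at this end is $a_3$ for an upper piece and $a_5$ for a lower piece. It lies across the axis, at distance $3$ from $(\xi_l,0)$.

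The *apex* of the piece is the location with shadow
$$[\,\xi_i+3-\eta/2,\ \ \xi_j-3+\eta/2\,].$$
Add tests at abscissas $\xi_i$ and $\xi_j$, both of height $0.6x_j$. If there is a middle end $l$, add a test at abscissa $\xi_l$ of height $(\xi_j-\xi_l-6+\eta)/2$. Each test is closer to the apex than to its rival by exactly $\eta/2$. The first and last tests are higher than the apex, and the middle test is lower.

The *apex group* consists of the points obtained by shifting the left end of the apex's shadow by $\eta t'$ and its right end by $\eta t''$, for the following pairs.

- For a piece with two ends, take all $t'=t''\in J$.
- For a piece containing a node $v$, take $(t',t'')=(-h_v(t),\,\sigma t)$ for each index $t$ of its block, with $h_v$ as in Section 2.1.4. Here $\sigma=1$ if the last end lies on the ring edge leaving $v$ clockwise, and $\sigma=-1$ otherwise.

All points of the piece have height between $0.4x_j$ and $0.6x_j$.

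#### 3.1.4. Guards

Perturb the points so far by less than $\eta/100$, so that all shadow endpoints are distinct. For each crossing choose a location $(b_i,0)$ with $|b_i-(x_i-100)|<1$. We require that its distances to the earlier points and to the other such locations be pairwise distinct. Choosing the locations one at a time, each must avoid only polynomially many values.

Let $\delta<1/100$ be at most one hundredth of the smallest gap between these distances. Add the two *guards* $(b_i,\,\delta/10)$ and $(b_i+\delta,\,-\delta/10)$.

All coordinates can be taken rational with polynomially many bits, and then scaled to integers.

### 3.2. Proof of Theorem 2

Call a subset *standard* if it consists of all guards, every point $a_1$, and one point from each group. A standard subset has size $k$.

**Lemma 6** Every consistent subset $C$ of size at most $k$ is standard. In a standard subset, the label given to a test is decided by comparing the chosen points of its two groups.

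**Proof** Suppose that neither guard of some pair is chosen. By the choice of $\delta$, the nearest chosen points of the two guards coincide or belong to one other guard pair. In the latter case, the horizontally closer chosen point of that pair is nearest to both. So the two guards receive the same label, which is impossible. If just one guard is chosen, it mislabels the other. Hence all guards are chosen.

At a crossing, the local points are closer to the blue guard than to any other nonlocal point. They are closer still to one another. So a red local point is chosen, and therefore so is a blue one.

Every blue local point is closer to each of $a_1$ and $a_5$ than these two are to each other. Thus $a_1$ and a point of the $a_5$ group are chosen. Up to the small shifts, the relevant distances are
$$\|a_2-a_1\|_1=9,\qquad \|a_4-a_5\|_1=8,\qquad \|a_2-a_4\|_1=13.$$
So either a point of the $a_3$ group is chosen, or both $a_2$ and $a_4$ are. Each crossing thus uses at least five points, with equality only for the standard choice.

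Now take a test of height $h$ at an end $l$ of a piece with last end $j$. It has a chosen point of the wrong label within distance $h+7.1$ if the piece is upper, and within $h+3.1$ if it is lower. By Observation 3, no local point or guard with the correct label is that close. No point of a piece with last end beyond $j$ is that close either, because it is too high.

For $l=j$, Observation 3 also excludes the pieces that end earlier, and the other tests of the same piece. So $C$ contains an apex point or the last test of every piece. This exhausts the budget. All crossings are therefore standard, and no first or middle test is chosen.

Finally, consider any end $l$ of the piece, and another piece on the same side with last end $j'<j$. The shadow of its last test is near no crossing except $j'$. The shadow of its apex is not near $x_l$, because the two pieces do not interleave. So other pieces cannot supply the correct label for any test of our piece. Our own last test cannot do so for our first test either. Hence the chosen point is an apex point.

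These exclusions also prove the second statement for the tests of pieces. For $a_4$ it is immediate from the coordinates. ■

In a standard subset, every point other than a test is labeled correctly. Indeed, group points are close to the chosen point of their group, and $a_2$ is at distance about $7$ from $a_3$ and $9$ from $a_1$.

It remains to examine the tests. For each test, the distance to the chosen point with the wrong label, minus the distance to the chosen point with the correct label, is
$$\eta\big(\tfrac12+\text{the sum of the two contributions}\big)\pm\eta/25.$$
The contributions are the following integers.

| Chosen point | Contributions |
|---|---|
| $a_3+(\eta t,0)$ | $t$ to $a_4$, and $-t$ to the upper test at its crossing |
| $a_5+(\eta t,0)$ | $t$ to $a_4$, and $-t$ to the lower test at its crossing |
| apex point $(t',t'')$ | $-t'$ to the first test, $-t''$ to the middle test, $t''$ to the last test |

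So a test is labeled correctly exactly when its two contributions have a nonnegative sum.

Along an edge of $\Gamma$, tests and groups alternate. Each intermediate group contributes opposite amounts to its two tests, and can contribute any value in $J$. The sums therefore telescope. All tests on the edge can be labeled correctly if and only if the contributions of its two nodes have a nonnegative sum.

On a ring edge leading clockwise from $u$ to $v$, this condition says $t_u\ge t_v$, so all nodes of a block have the same index. On a bridge it says $h_u(t_u)+h_v(t_v)\ge0$, which is the corresponding inequality of $\mathcal I$.

Hence a consistent subset of size at most $k$ exists if and only if $\mathcal I$ has a solution. The reduction takes polynomial time and has $k=O(\kappa^2)$, so Theorem 2 follows in the same way as Theorem 1. ■
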